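# Bits for Momentum: Optimal Stochastic Acceleration Takes Θ(log N) Bits of Optimizer State per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much memory an optimizer must keep, in addition to the model weights, to attain the optimal rate $\mathcal O(LR^2/N^2+\sigma R/\sqrt N)$ of smooth stochastic convex optimization. In high dimension $d$, the answer is $\Theta(d\log N)$ bits. For the upper bound, we store Nesterov's momentum as an integer vector with one adaptive scale, using $\frac12\log_2N+4$ bits per parameter. The lower bound holds for every randomized optimizer that computes its update from the current gradient and its stored state. It allows unlimited computation, weight decay, and weights of infinite precision in any fixed range. Consequently, no constant number of bits per parameter attains the optimal rate, and a state of size $d^{1-\Omega(1)}$ loses a polynomial factor in $N$.

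## 1 Introduction

The buffers of an optimizer often occupy more memory than the model being trained. This has led to methods that keep them in 8 or 4 bits (Dettmers et al., 2022; Li et al., 2023), or replace them by factored or low-rank summaries (Shazeer & Stern, 2018; Zhao et al., 2024). Their success raises a basic question: how small can the optimizer state be before the convergence rate must suffer?

**Stochastic acceleration.** We study this question in the classical setting where momentum provably helps. The problem is

$$\min_{x\in\mathbb R^d}f(x),$$

where $f$ is convex and $L$-smooth, a minimizer $x^*$ satisfies $\|x^*\|\le R$, and stochastic gradients have variance at most $\sigma^2$. The best error achievable with $N$ gradients in high dimension is of order

$$\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt N} \tag{1}$$

whenever this is below $LR^2$ (Nemirovski & Yudin, 1983; Lan, 2012). SGD needs no state, but its first term is $LR^2/N$. Lan's method attains (1) by keeping a second real vector.

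**Memory of optimizers.** Three lines of work bear on whether that vector can be compressed or dropped, but none of them decides it.

- Analyses of quantized states give sufficient conditions for particular methods. For example, Tang et al. (2025) show that a logarithmic mantissa length preserves non-convex rates of Adam and Muon.
- Memory–query tradeoffs (Woodworth & Srebro, 2019; Marsden et al., 2022; Menart et al., 2026) and streaming lower bounds (Braverman et al., 2020; Wu et al., 2026) charge for all memory, including the iterate. They give no bound on what is needed once the weights are free.
- With exact gradients, long stepsizes give partial acceleration without any buffer (Altschuler & Parrilo, 2025). It is therefore not evident that a buffer is needed at all.

### 1.1 Contributions

Table 1 compares our results with the known rates.

**Table 1.** Error in units of $LR^2$ at $\sigma=LR/N^{3/2}$, where the two terms of (1) are equal.

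| Optimizer | State per parameter | Error | Reference |
|---|---|---|---|
| SGD, stopped at a random step | none | $\mathcal O(N^{-1})$ | classical |
| Accelerated SGD | one real number | $\mathcal O(N^{-2})$ | Lan (2012) |
| IntNAG | $\frac12\log_2N+4$ bits | $\mathcal O(N^{-2})$ | **Theorem 1** |
| Any | $1\le b=o(\log N)$ bits | $\Omega\big(N^{-2}(\log N/b)^{1/7}\big)$ | **Theorem 2** |
| Any | at most $(\log_2N)/N$ bits | $\Omega(N^{-13/7})$ | **Theorem 2** |

• **Lower bound.** We prove that attaining (1) requires $\Omega(d\log N)$ bits of state. We assume nothing about the form of the update or the compression, which may be nonlinear, biased, time-varying and coupled across coordinates. To our knowledge, this is the first lower bound on optimizer state in such generality.

• **Matching algorithm.** We give a method, IntNAG, that attains (1) at every noise level with a worst-case budget of $\frac12\log_2N+4$ bits per parameter.

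• **Sublinear state.** We show that optimizers with $d^{1-\Omega(1)}$ bits of state have a strictly worse convergence exponent.

## 2 Finite-State Optimizers and IntNAG

### 2.1 The model

An *optimizer with $B$ bits of state* starts from $x^0=0$. At step $t=0,\dots,N-1$ it receives a stochastic gradient $g^t$ at $x^t$ and computes

$$(\lambda_t,v^t,s^{t+1})=\Phi_t(s^t,g^t,\text{seed}),\qquad x^{t+1}=\lambda_tx^t+v^t. \tag{2}$$

The state $s^t$ takes at most $2^B$ values, $v^t\in\mathbb R^d$ is the update, and $\lambda_t\in[0,1]$ is a weight-decay factor. The output is $x^N$, and we write $b=B/d$.

The measurable maps $\Phi_t$ are arbitrary and may depend on $N,d,L,R,\sigma$. The random seed, the weights, and all workspace used within a step are free. The optimizer has *range* $\rho\ge1$ if $\|x^t\|\le\rho R$ for every input sequence. In our lower bound, the range affects only the required dimension.

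As in momentum SGD, AdamW and their compressed variants, $\Phi_t$ does not read the weights. Some such restriction is necessary, since otherwise any state could be hidden in the low-order digits of $x^t$.

### 2.2 Integer rounding

For $v\in\mathbb R$, let $\mathrm{Int}(v)=\lfloor v+U\rfloor$ with $U$ uniform on $[0,1)$. On vectors, we round the coordinates independently. Each rounded coordinate is a shifted Bernoulli variable with mean equal to its input. Hence for $v\in\mathbb R^d$ and $\alpha>0$,

$$\mathbb E\big[\tfrac1\alpha\mathrm{Int}(\alpha v)\big]=v,\qquad \mathbb E\big\|\tfrac1\alpha\mathrm{Int}(\alpha v)-v\big\|^2\le\frac d{4\alpha^2}. \tag{3}$$

See also Mishchenko et al. (2022, Lemma 1).

### 2.3 New algorithm: IntNAG

**Algorithm 1 (IntNAG).** Set $x^0=m^0=0$, $\tau_t=\frac4{t+4}$ and $\eta=\min\{\frac1L,\frac R{\sigma N^{3/2}}\}$. For $t=0,\dots,N-1$:

1. Receive $g^t$ and form $\bar m^t=m^t-(\eta/\tau_t)g^t$.
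2. If $\|\bar m^t\|>2N^{3/2}R$, set the weights to zero and make no further updates.
3. Let $\ell_t\ge0$ be the least integer with $2^{\ell_t}R\ge\|\bar m^t\|$, and set $\alpha_t=\sqrt{dN}/(2^{\ell_t}R)$.
4. Store $\ell_t$ and the integer vector $k^{t+1}=\mathrm{Int}(\alpha_t(1-\tau_t)\bar m^t)$. They represent $m^{t+1}=k^{t+1}/\alpha_t$.
5. Set $x^{t+1}=x^t-\eta g^t+\tau_{t+1}m^{t+1}$, omitting the last term when $t=N-1$.

**Relation to gradient compression.** Rounding relative to a norm is the quantizer of QSGD (Alistarh et al., 2017). Our proof pays for its variance with a reserved squared-movement term, a device that Mishchenko et al. (2022) use for communicated gradients. Here that term comes from an overdamped momentum schedule, as in Chambolle & Dossal (2015).

## 3 Analysis of the State Size

Both bounds concern the following standard class.

**Assumption 1.** The function $f$ is convex, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x^*\|\le R$. The oracle uses fresh i.i.d. randomness at each call. Its answer $g$ at $x$ satisfies $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$.

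### 3.1 Upper bound

**Theorem 1.** Let $N\ge3$. IntNAG has range $14N^{5/2}$ and uses $d(\frac12\log_2N+4)+\mathcal O(\log\log N)$ bits of state. Under Assumption 1,

$$\mathbb E[f(x^N)-f(x^*)]\le17\left(\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt N}\right).$$

### 3.2 Lower bound

**Theorem 2.** There are absolute constants $c,\gamma_0,C>0$ such that the following holds. Let $\sigma=LR/N^{3/2}$ and $d\ge(N\rho)^C$. Consider any optimizer with range $\rho$ and $bd$ bits of state, and suppose that

$$\gamma:=\frac b{\log_2N}+\frac1N\le\gamma_0.$$

Then there is a problem satisfying Assumption 1 on which, with probability at least $1/2$,

$$f(x^N)-f(x^*)\ge c\,\gamma^{-1/7}\,\frac{LR^2}{N^2}.$$

In minibatch training, this noise level corresponds to the critical batch size. It is the largest batch size at which (1) remains statistically efficient.

### 3.3 Explicit memory requirements

**Corollary 1.** Let $\sigma$ and $d$ be as in Theorem 2. There is an absolute constant $c'>0$ such that:

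(i) If an optimizer guarantees expected error at most $Q\ge1$ times (1), and $N\ge Q^7/c'$, then $B\ge c'Q^{-7}d\log_2N$.

(ii) If $b\le(\log_2N)/N$ and $N\ge2/\gamma_0$, then the worst-case expected error is at least $c'LR^2N^{-13/7}$.

For (i), Theorem 2 forces $\gamma\ge\min\{\gamma_0,(c/(4Q))^7\}$. For (ii), we have $\gamma\le2/N$.

Part (i) and Theorem 1 give the answer $\Theta(d\log N)$. Part (ii) covers every optimizer with $B\le d^{1-a}$ once $d\ge N^{1/a}$.

**Comparison with streaming lower bounds.** The closest earlier results concern sums in a stream. Braverman et al. (2020) show that estimating the sum of $N$ random signs takes $\Omega(\log N)$ bits, and they extend this to many simultaneous copies. Wu et al. (2026) prove a logarithmic overhead per coordinate for streaming mean estimation.

These results do not apply directly, because an optimizer can add gradients into its weights exactly and for free. Our main task is to build a convex function on which this free accumulator is not enough.

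## 4 Design of the Hard Instance

The minimizer lies along a hidden direction $u$, and each gradient carries a weak signal about $u$. Finding it requires summing many gradients. The construction has three features.

1. The signal appears only when the weights lie in a narrow tube.
2. Each noisy gradient is attached to its own chain of hidden vectors. Adding a large multiple of a recent gradient to the weights moves them out of the tube. Recent gradients must therefore be summed in the state.
3. The tube has bounded radius in all other directions. This prevents the optimizer from magnifying a small sketch of the sum.

### 4.1 The function

By rescaling, let $L=R=1$ and $\sigma=N^{-3/2}$. Fix $c_1=10^{-9}$, $c_2=10^{-4}$ and $\gamma_0=c_2^7$. Set

$$\Lambda=c_2\gamma^{-1/7},\quad \varepsilon=\frac\Lambda{N^2},\quad T=\frac N{4\sqrt\Lambda},\quad D=10\Lambda,\quad K=\Big\lceil\frac{c_1N}{\Lambda^3}\Big\rceil,$$

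$$P=10N^2,\qquad\delta=(PK)^{-1/2},\qquad\kappa=\frac\delta{100N\rho}.$$

Since $1/N\le\gamma\le\gamma_0$, we have $1\le\Lambda\le c_2N^{1/7}$. It follows that $1\le T,D\le N$ and $\sqrt N\le K\le2c_1N/\Lambda^3$.

Draw $u$ and $a_{j,k}$, for $0\le j<P$ and $0\le k\le K$, independently from $\mathcal N(0,I/d)$. Call the draw *regular* if the Gram matrix of these vectors is within $\kappa$ of the identity in operator norm. Let $A$ be the $PK\times d$ matrix with rows

$$A_{j,1}=K^{-1/2}a_{j,0}-a_{j,1},\qquad A_{j,k}=a_{j,k-1}-a_{j,k}\quad(2\le k\le K).$$

For $z\in\mathbb R^{PK}$, $y\in\mathbb R^d$ and $r\in\mathbb R$, define

$$F(z,y,r)=\max_{\substack{p\ge0\\ \|q\|+\|h\|+p\le1}}\Big\{\langle q,z\rangle-\delta\|q\|_1+\langle h,y\rangle+pr-\tfrac12\big(\|q\|^2+\|h\|^2+p^2\big)\Big\}.$$

The objective is

$$f(x)=\varepsilon F\big(TAx,\;x/D,\;1-2\langle u,x\rangle\big).$$

The chains are weighted versions of those of Nesterov (2004), and $F$ is a smoothed maximum in the sense of Nesterov (2005). The dead zone of width $\delta$ follows Woodworth & Srebro (2016).

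**Lemma 1.** Let $(q,h,p)$ be the maximizer above, and let $\psi(v)=\max_{0\le p'\le1}(p'v-p'^2/2)$.

(a) $F$ is convex, and $\nabla F=(q,h,p)$ is 1-Lipschitz. The pair $(q,p)$ is a 1-Lipschitz function of $(z,\|y\|,r)$.

(b) If $|z_i|\le\delta$, then $q_i=0$.

(c) If $p>0$, then $\|z\|\le r+2$ and $\|y\|\le r+1$.

(d) $F\ge\max\{\psi(\|y\|),\psi(r)\}$. If $\|z\|_\infty\le\delta$ and $r\le0$, then $F=\psi(\|y\|)$.

### 4.2 The oracle

Let $\alpha=\lceil\sqrt{8(PK+1)}/\sigma\rceil$. At a query $x$, the oracle finds $(q,h,p)$, sets $(\tilde q,\tilde p)=\mathrm{Int}(\alpha(q,p))/\alpha$, and returns

$$g=\varepsilon TA^\top\tilde q-2\varepsilon\tilde p\,u+20N\beta\,\frac\varepsilon D\,h+\frac\sigma2\big(\xi+\chi\,a_{J,0}\big). \tag{4}$$

Here $\beta$ is Bernoulli with mean $1/(20N)$, $\xi\sim\mathcal N(0,I/d)$, $\chi$ is a random sign, and $J$ is uniform on $\{0,\dots,P-1\}$. All of these are independent.

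The term $h$ would reveal the direction of the weights. Showing it only rarely, as Arjevani et al. (2023) do with informative coordinates, hides it for most runs.

**Proposition 1.** For every regular draw, $f$ and the oracle (4) satisfy Assumption 1 with $L=R=1$, and $f(x^*)\le\varepsilon/200$.

### 4.3 The cost of summing

The last ingredient is a quantitative Gaussian version of the coin theorem of Braverman et al. (2020). As in their argument, each time scale costs additional information. We give a self-contained proof that permits state-dependent coefficients.

**Lemma 2.** Let $K\ge2$, let $\xi_1,\dots,\xi_K\sim\mathcal N(0,I/d)$ be independent, and let $M_0$ be independent of them. Suppose that $M_t$ is a function of $(M_{t-1},\xi_t)$, that every $M_t$ takes at most $2^{B'}$ values, and that $p_t\in[0,1]$ is a function of $M_{t-1}$. Then

$$\mathbb E\Big\|\mathbb E\Big[\sum_{t=1}^Kp_t\xi_t\,\Big|\,M_K\Big]\Big\|^2\le\frac{48KB'}{d\log_2K}.$$

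## 5 Conclusion

The optimal rate of smooth stochastic convex optimization costs $\Theta(\log N)$ bits of optimizer state per parameter. Rounding the momentum to integers achieves this, and no optimizer of the form (2) needs asymptotically less.

The lower bound is asymptotic and its constants are not optimized, so it does not show that 8-bit states are inadequate at practical horizons. It also uses the general bounded-variance oracle at the critical noise level. Exact gradients, gradients of convex sample losses, and the sharp tradeoff below $\log N$ bits remain open.

# Appendix

## A Proofs for IntNAG

### A.1 Proof of Theorem 1

**State.** The stored vector satisfies $\|k^{t+1}\|_1\le\sqrt d\,\alpha_t\|\bar m^t\|+d\le d(\sqrt N+1)$. There are at most $2^d\binom{n+d}d\le(2e(1+n/d))^d$ integer vectors of $\ell_1$ norm at most $n$. This gives at most $(2e(\sqrt N+2))^d\le(16\sqrt N)^d$ possibilities. The exponent $\ell_t$ and a stopping flag take $\mathcal O(\log\log N)$ bits.

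**Range.** Let $H=2N^{3/2}R$. Until the method stops, $\|\bar m^t\|\le H$ and $\|m^{t+1}\|\le H+\sqrt d/\alpha_t\le3H$. Since $\eta g^t=\tau_t(m^t-\bar m^t)$, each step has length at most $7H$.

**Rate.** First consider the method without line 2. Define

$$w^0=0,\qquad w^{t+1}=x^t-\eta g^t,\qquad z^t=w^t+m^t,\qquad a_t=\eta/\tau_t,$$

and let $e^t=m^{t+1}-(1-\tau_t)\bar m^t$ be the rounding error. Then $x^N=w^N$, and for $t<N$,

$$x^t=w^t+\tau_tm^t,\qquad z^{t+1}=z^t-a_tg^t+e^t.$$

Write $\Delta_t=f(w^t)-f(x^*)$ and $\nabla=\nabla f(x^t)$, and let $\mathbb E_t$ condition on everything before $g^t$. Smoothness and $\eta\le1/L$ give

$$\mathbb E_t\Delta_{t+1}\le f(x^t)-f(x^*)-\tfrac\eta2\|\nabla\|^2+\tfrac\eta2\sigma^2.$$

Apply convexity at $x^t$ against $w^t$ with weight $2-\tau_t$, and against $x^*$ with weight $\tau_t$. This gives

$$2\big(f(x^t)-f(x^*)\big)\le(2-\tau_t)\Delta_t+\tau_t\langle\nabla,m^t+z^t-x^*\rangle.$$

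Expanding the squares,

$$\tfrac12\mathbb E_t\big[\|z^t-a_tg^t-x^*\|^2+\|\bar m^t\|^2\big]\le\tfrac12\|z^t-x^*\|^2+\tfrac12\|m^t\|^2-a_t\langle\nabla,m^t+z^t-x^*\rangle+a_t^2\big(\|\nabla\|^2+\sigma^2\big).$$

Define

$$\Psi_t=\tfrac\eta8(t+3)^2\Delta_t+\tfrac12\|z^t-x^*\|^2+\tfrac12\|m^t\|^2.$$

Add the three inequalities with weights $2\eta/\tau_t^2$, $\eta/\tau_t^2$ and $1$. Since $(2-\tau_t)/\tau_t^2=(t+4)(t+2)/8\le(t+3)^2/8$, we obtain

$$\mathbb E_t\Big[\tfrac\eta8(t+4)^2\Delta_{t+1}+\tfrac12\|z^t-a_tg^t-x^*\|^2+\tfrac12\|\bar m^t\|^2\Big]\le\Psi_t+2a_t^2\sigma^2. \tag{5}$$

By (3) and $4^{\ell_t}R^2\le R^2+4\|\bar m^t\|^2$, the error $e^t$ has conditional mean zero and variance at most $\|\bar m^t\|^2/N+R^2/(4N)$. Averaged over the rounding, $\Psi_{t+1}$ therefore exceeds the bracket in (5) by at most

$$\Big(\frac1N-\frac{1-(1-\tau_t)^2}2\Big)\|\bar m^t\|^2+\frac{R^2}{4N}\le\frac{R^2}{4N},$$

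where we used $\tau_t\ge4/(N+3)\ge2/N$.

We have $\Psi_0\le\frac{17}{16}R^2$ and $\sum_{t<N}2a_t^2\sigma^2\le\eta^2\sigma^2N^3/2\le R^2/2$. Hence $\mathbb E\Psi_N\le2R^2$, and

$$\mathbb E\Delta_N\le\frac{16R^2}{\eta N^2}\le16\Big(\frac{LR^2}{N^2}+\frac{\sigma R}{\sqrt N}\Big).$$

The same summation and (5) give $\mathbb E\|\bar m^t\|^2\le4R^2$ for each $t$. By Markov's inequality and a union bound, line 2 is triggered with probability at most $N^{-2}$. In that case the error is at most $LR^2/2$, which proves the theorem. ∎

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 1

(a) $F$ is the conjugate of a closed 1-strongly convex function, so its gradient is the unique maximizer and is 1-Lipschitz. Rotating $y$ leaves $(q,p)$ unchanged, which gives the second claim.

(b) If $|z_i|\le\delta$ and $q_i\ne0$, then setting $q_i=0$ preserves feasibility and strictly increases the objective.

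(c) Suppose $p>0$. Then $r>0$, since otherwise decreasing $p$ would increase the objective. This settles the cases $z=0$ and $y=0$.

If $z\ne0$, subtract a small amount from $p$ and add that multiple of $z/\|z\|$ to $q$. This preserves feasibility, so optimality gives

$$\|z\|-\delta\sqrt{PK}-\|q\|-r+p\le0.$$

Thus $\|z\|\le r+2$. The same perturbation applied to $h$ gives $\|y\|\le r+1$.

(d) For the lower bounds, optimize over $h$ alone or over $p$ alone. Under the stated conditions, the terms involving $q$ and $p$ are nonpositive, which gives the equality. ∎

### B.2 Proof of Proposition 1

The matrix $A$ is the product of a coefficient matrix of norm at most 2 and the matrix with rows $a_{j,k}$. Regularity therefore gives $\|A\|\le3$ and $\|Au\|\le2\kappa$. By Lemma 1(a), $f$ is convex with smoothness constant at most

$$\varepsilon\big(9T^2+D^{-2}+4\|u\|^2\big)\le16\varepsilon T^2=1.$$

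Let $x^\circ=u/(2\|u\|^2)$. Then $\|x^\circ\|\le1$, $T\|Ax^\circ\|\le\delta$ and $2\langle u,x^\circ\rangle=1$. By Lemma 1(d), $f(x)\ge\varepsilon\psi(\|x\|/D)$ for all $x$, with equality at $x^\circ$. So a minimizer exists, $\|x^*\|\le\|x^\circ\|\le1$, and $f(x^*)\le\varepsilon/(2D^2)\le\varepsilon/200$.

Since $\nabla f(x)=\varepsilon TA^\top q+(\varepsilon/D)h-2\varepsilon pu$, the oracle is unbiased. Its three independent sources of noise have total variance at most

$$\frac{PK+1}{\alpha^2}+\frac{20N\varepsilon^2}{D^2}+\frac{\sigma^2}4(2+\kappa)\le\frac{\sigma^2}8+\frac{\sigma^2}5+0.51\sigma^2<\sigma^2.\qquad∎$$

### B.3 Proof of Lemma 2

Extend the process to $t\le0$ and $t>K$ by idle steps, with independent dummy inputs, $p_t=0$, and an unchanged state. Let

$$S_t=\sum_{s\le t}p_s\xi_s,\qquad V_t=\mathbb E\|\mathbb E[S_t\mid M_t]\|^2,$$

and let $\mathcal F_t$ be generated by $M_0$ and $\xi_{\le t}$. Then $V_t=0$ for $t\le0$, and $V_t=V_K$ for $t\ge K$.

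Fix $s<t$ and let $Y=S_t-S_s$. The state $M_t$ depends on the past only through $M_s$, so $\mathbb E[S_s\mid M_s,M_t]=\mathbb E[S_s\mid M_s]$. Also $\mathbb E[Y\mid M_s]=0$. By Jensen's inequality,

$$V_t\le\mathbb E\|\mathbb E[S_t\mid M_s,M_t]\|^2=V_s+\mathbb E\|\mathbb E[Y\mid M_s,M_t]\|^2. \tag{6}$$

Let $n=\lceil\log_2K\rceil$. For fixed $t$, consider the blocks $H_0=\{t\}$ and $H_i=(t-2^i,\,t-2^{i-1}]$ for $1\le i<n$. Set

$$Y_i=\sum_{s\in H_i}p_s\xi_s,\qquad I_i=I\big(\xi_{H_i};M_t\mid\mathcal F_{t-2^i}\big),$$

where mutual information is measured in nats. The chain rule gives $\sum_iI_i\le B'$.

Given $\mathcal F_{t-2^i}$, the vector $Y_i$ satisfies $\mathbb E\,e^{\langle v,Y_i\rangle}\le e^{2^i\|v\|^2/(2d)}$ for every $v$. By the Donsker–Varadhan inequality, optimized over $v$, the squared norm of its mean under any other law is at most $2^{i+1}/d$ times the relative entropy of that law. Apply this to the law given $M_t$ and average:

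$$\mathbb E\|\mathbb E[Y_i\mid M_t,\mathcal F_{t-2^i}]\|^2\le2^{i+1}I_i/d.$$

For $i\le j$, the state $M_{t-2^j}$ is $\mathcal F_{t-2^i}$-measurable. Combining (6) with the Jensen, triangle and Cauchy–Schwarz inequalities gives

$$\frac{V_t-V_{t-2^j}}{2^j}\le\frac2d\Big(\sum_{i\le j}2^{(i-j)/2}\sqrt{I_i}\Big)^2\le\frac2{d(1-2^{-1/2})}\sum_{i\le j}2^{(i-j)/2}I_i.$$

The sum of the right-hand side over $0\le j<n$ is at most $24B'/d$. Now sum over $t=1,\dots,2K$. For each $j$ the left-hand side telescopes to $V_K$, because $2^j<K$. Hence $nV_K\le48KB'/d$. ∎

### B.4 Proof of Theorem 2

Every requirement on $d$ below is polynomial in $N$ and $\rho$, so it holds when $C$ is large enough. Note also that $N\ge1/\gamma_0$. Put

$$\theta=4\varepsilon/\sigma=4\Lambda/\sqrt N.$$

#### Step 1: The ideal run

With probability at least $0.9$, all $N$ oracle calls have $\beta=0$ and distinct indices $J$. Condition on any such outcome and on the signs $\chi$.

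Permuting chains or negating a whole chain changes neither $f$ nor the law of the hidden vectors. The law of the rounding is also symmetric under negation. We may therefore assume that

$$g^t=\varepsilon TA^\top\tilde q^t-2\varepsilon\tilde p_tu+\tfrac\sigma2(\xi^t+a_{t,0}). \tag{7}$$

Call this the *ideal run*. We will show that, with probability at least $3/4$, the draw is regular and the ideal run has error at least $\varepsilon/10$. Since $0.9\cdot3/4>1/2$, some fixed regular draw then proves the theorem with $c=c_2/10$.

#### Step 2: Directions that the weights cannot follow

We claim that the following hold with probability at least $1-\frac13N^{-4}$.

First, the draw is regular, and $\|\sum_ty_t\xi^t\|\le2\|y\|$ for all $y\in\mathbb R^N$.

Second, for every $t\le N$, we have $|\langle w,x^t\rangle|\le\kappa\|x^t\|$ for each of these vectors:

- **(O1)** $w=a_{j,k}$, where $k\ge t-j$;
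- **(O2)** $w=u+\theta\sum_{s<t}\tilde p_s\xi^s$;
- **(O3)** $w=\xi^j-a_{j,0}-K^{-1/2}\sum_{k=1}^Ka_{j,k}$, where $j<N$.

The first statement follows from Markov's inequality. Indeed, the Gram matrix $G$ of $n$ independent $\mathcal N(0,I/d)$ vectors satisfies $\mathbb E\|G-I\|_F^2\le2n^2/d$.

For the second, call a coefficient sequence $\omega=(\tilde q^s,\tilde p_s)_{s<N}$ *admissible* if $\tilde q^s_{j,k}=0$ whenever $k>s-j$. There are at most $(2\alpha+1)^{N(PK+1)}$ sequences. Fix an admissible $\omega$, feed the optimizer the vectors (7) with these coefficients, and call its iterates $x_\omega^t$.

These gradients and the test vectors are jointly Gaussian, and their cross-covariances are multiples of the identity. Each test vector is uncorrelated with $g^0,\dots,g^{t-1}$:

- For (O1), these gradients involve $a_{j,k}$ only when $k\le t-1-j$.
- For (O2), the covariance with $g^s$ is proportional to $-2\varepsilon\tilde p_s+\theta\sigma\tilde p_s/2=0$.
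- For (O3), $w$ is uncorrelated with $u$, with every $\xi^s+a_{s,0}$, and with every row of $A$.

Thus $w$ is independent of $x_\omega^t$. Its covariance is at most $(3+16\Lambda^2)I/d\preceq NI/d$, so

$$\Pr\big(|\langle w,x_\omega^t\rangle|>\kappa\|x_\omega^t\|\big)\le2e^{-\kappa^2d/(2N)}.$$

A union bound covers all admissible $\omega$, all $t$ and all test vectors.

On this event, the realized coefficient sequence is admissible. To see this, suppose that its first $t$ steps are admissible and extend them by zeros. If $k>t-j$, then (O1) gives $T|\langle A_{j,k},x^t\rangle|\le2T\kappa\rho\le\delta$. By Lemma 1(b), $q^t_{j,k}=0$, and so $\tilde q^t_{j,k}=0$. Induction proves the claim.

#### Step 3: A finite-state surrogate

The oracle depends on the real-valued weights, so Lemma 2 does not yet apply. We show that a small additional memory can simulate this dependence.

Write $n_t=\|x^t\|/D$ and $\mu_t=2\langle u,x^t\rangle$, and let $\nu=[3N^5(PK+1)\alpha]^{-1}$. We track the norm with a linear sketch, as in Alon et al. (1999). Draw an independent matrix $\Gamma$ with $n=\lceil48N^5\rho^2/\nu^2\rceil$ rows and $\mathcal N(0,1/n)$ entries. By Chebyshev's inequality, with probability at least $1-\frac13N^{-4}$,

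$$\big|\|\Gamma x^t\|-\|x^t\|\big|\le\nu/2\qquad\text{for all }t\le N.$$

Define $\Pi x=(TAx,\;\Gamma x/D,\;2\langle u,x\rangle)\in\mathbb R^{n'}$, where $n'=PK+n+1$. Consider the grid of spacing $1/\lceil2N\sqrt{n'}/\nu\rceil$ in the centered cube of half-width $\lceil3N\rho\rceil$. Let $\zeta^0=0$, and let $\zeta^{t+1}$ be the grid point nearest to $\lambda_t\zeta^t+\Pi v^t$. Storing $\zeta^t$ takes $(N\rho)^{\mathcal O(1)}$ bits.

On the preceding events, $\Pi x^t$ stays in the cube. Each step then adds at most one grid spacing to the coordinatewise error, so $\|\zeta^t-\Pi x^t\|\le\nu/2$. Replacing the middle block of $\zeta^t$ by its norm gives estimates $(\hat z^t,\hat n_t,\hat\mu_t)$ within distance $\nu$ of $(TAx^t,n_t,\mu_t)$.

In the *surrogate run*, the coefficients in (7) are computed from $(\hat z^t,\hat n_t,1-\hat\mu_t)$, using the same uniform variables for rounding as in the ideal run. While the two runs agree and the estimates are accurate, Lemma 1(a) shows that each rounded coefficient differs with conditional probability at most $\alpha\nu$. The total over all coefficients is at most $\frac13N^{-4}$.

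Thus there is an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-N^{-4}$ on which the two runs coincide, the estimates are accurate, and the conclusions of Step 2 hold. From now on, all variables refer to the surrogate run.

#### Step 4: Success requires correlation with $u$

Let $t_*$ be the first $t\le N$ with $|\hat\mu_t|>(1+\hat n_t)/4$, and set $t_*=\infty$ if there is none. On $\mathcal E$, every $t<t_*$ satisfies $|\mu_t|\le\frac13+\frac14n_t$. This has two consequences on $\mathcal E$.

First, suppose that $t_*=\infty$. Then $n_N\ge1/2$ or $1-\mu_N\ge1/2$. By Lemma 1(d) and Proposition 1, the error is at least $\varepsilon/8-\varepsilon/200\ge\varepsilon/10$. It therefore suffices to prove

$$\Pr(\mathcal E,\;t_*\le N)\le1/5. \tag{8}$$

Second, suppose that $t<t_*$ and $\tilde p_t>0$. Then the exact coefficient $p$ at $x^t$ is positive. Lemma 1(c) gives $n_t\le\frac73+\frac14n_t$, so $n_t\le4$ and $1-\mu_t\le\frac73$. Consequently,

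$$\|x^t\|\le4D,\qquad\|Ax^t\|\le5/T. \tag{9}$$

#### Step 5: Recent gradients cannot be held in the weights

Partition $\{0,\dots,N-1\}$ into $W\le2N/K$ windows of at most $K$ consecutive steps. For a window $I$, let $t_I$ be the last $t\in I$ with $t<t_*$ and $\tilde p_t>0$. Windows with no such step contribute zero throughout. Set

$$S_I=\sum_{t\in I,\;t<t_I}\tilde p_t\xi^t.$$

We claim that on $\mathcal E$,

$$|\langle S_I,x^{t_I}\rangle|\le11K^{3/2}/T. \tag{10}$$

Telescoping along chain $j$ gives

$$a_{j,0}+K^{-1/2}\sum_{k=1}^Ka_{j,k}=2\sqrt K\,a_{j,K}+\sum_{k=1}^K\Big(\sqrt K+\frac{k-1}{\sqrt K}\Big)A_{j,k}.$$

For $j\in I$ with $j<t_I$, we have $K\ge t_I-j$. Let $A_j$ be the block of $A$ belonging to chain $j$. Then (O1), (O3) and Cauchy–Schwarz give

$$|\langle\xi^j,x^{t_I}\rangle|\le2K\|A_jx^{t_I}\|+3\sqrt K\,\kappa\rho.$$

The sum over these $j$ is at most $2K^{3/2}\|Ax^{t_I}\|+3K^{3/2}\kappa\rho$. Now (9) and $3\kappa\rho\le1/T$ prove (10).

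If $t_*\le N$, let $\pi=\operatorname{sign}(\hat\mu_{t_*})/(1+\hat n_{t_*})$. Unrolling (2) gives

$$x^{t_*}=\Big(\prod_{t=t_I}^{t_*-1}\lambda_t\Big)x^{t_I}+\Delta_I,\qquad\Delta_I=\sum_{t=t_I}^{t_*-1}\Big(\prod_{s=t+1}^{t_*-1}\lambda_s\Big)v^t.$$

Set $Z_I=-\pi\Delta_I$ if $t_*\le N$ and $\|\pi\Delta_I\|\le5D$, and set $Z_I=0$ otherwise. Define

$$X=\theta\sum_I\langle S_I,Z_I\rangle.$$

On $\mathcal E\cap\{t_*\le N\}$, we have

$$|\pi|\le1,\qquad\|\pi x^{t_*}\|\le D,\qquad\pi\langle u,x^{t_*}\rangle\ge\tfrac18-\tfrac\nu2.$$

Together with (9), the first two bounds show that $Z_I=-\pi\Delta_I$. Since $\frac18-\frac\nu2-\kappa D\ge\frac1{10}$, property (O2) gives

$$\frac1{10}\le-\theta\pi\Big\langle\sum_I\big(S_I+\tilde p_{t_I}\xi^{t_I}\big),x^{t_*}\Big\rangle\le X+\frac{11\theta WK^{3/2}}T+2\theta D\sqrt W.$$

The second inequality uses (10) and the norm bound on combinations of the $\xi^t$ from Step 2. By our choice of parameters and $\gamma\ge1/N$,

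$$\frac{11\theta WK^{3/2}}T\le352\Lambda^{3/2}\sqrt{K/N}\le352\sqrt{2c_1}\le\frac1{40},$$

$$2\theta D\sqrt W\le\frac{114\Lambda^2}{\sqrt K}\le\frac{114c_2^{7/2}}{\sqrt{c_1}}\le\frac1{40}.$$

We conclude that

$$X\ge1/20\quad\text{on }\mathcal E\cap\{t_*\le N\}. \tag{11}$$

#### Step 6: Recent gradients cannot be held in the state

Condition on the hidden vectors $u$ and $a_{j,k}$, the matrix $\Gamma$, the rounding uniforms, and the optimizer's seed. Only the independent vectors $\xi^t$ remain random.

The surrogate is now a deterministic machine. Its state before reading $\xi^t$ is

$$M_t=(s^t,\;\zeta^t,\;\mathbf 1\{t_*\le t\}),$$

and $p_t':=\tilde p_t\mathbf 1\{t<t_*\}$ is a function of $M_t$.

Fix a window $I$. For $t\in I$, define

$$\hat S_t=\mathbb E\Big[\sum_{s\in I,\;s<t}p_s'\xi^s\;\Big|\;M_t\Big].$$

This conditional expectation is unchanged if we also condition on $\xi^t,\xi^{t+1},\dots$. Both $\mathbf 1\{t_I=t\}$ and $\mathbf 1\{t_I=t\}Z_I$ are functions of $M_t$ and these inputs. Summing over the possible values of $t_I$ gives

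$$\mathbb E\langle S_I,Z_I\rangle=\mathbb E\langle\hat S_{t_I},Z_I\rangle,\qquad\mathbb E\langle S_I,\hat S_{t_I}\rangle=\mathbb E\|\hat S_{t_I}\|^2=:E_I^2. \tag{12}$$

Augment the machine so that it also remembers the most recent $t\in I$ with $p_t'>0$, together with $M_t$. It then has at most $2B+d/N$ bits of state, and its state at the end of $I$ determines $\hat S_{t_I}$.

Let $S_I'=\sum_{t\in I}p_t'\xi^t=S_I+\tilde p_{t_I}\xi^{t_I}$. Apply Lemma 2, padding a short window with idle steps. Since $\log_2K\ge\frac12\log_2N$, Cauchy–Schwarz gives

$$\mathbb E\langle S_I',\hat S_{t_I}\rangle\le E_I\sqrt{192\gamma K}.$$

For each fixed $t$, the component of $\xi^t$ along $\hat S_t$ has second moment at most $1/d$. Bounding its square at $t_I$ by the sum of squares over $t\in I$ gives

$$\mathbb E|\langle\xi^{t_I},\hat S_{t_I}\rangle|\le E_I\sqrt{K/d}\le E_I\sqrt{\gamma K}.$$

The second identity in (12) now yields $E_I\le15\sqrt{\gamma K}$, and the first yields $\mathbb E\langle S_I,Z_I\rangle\le75D\sqrt{\gamma K}$. Sum over the windows and remove the conditioning:

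$$\mathbb EX\le75\theta WD\sqrt{\gamma K}\le6000\Lambda^2\sqrt{\gamma N/K}\le\frac{6000c_2^{7/2}}{\sqrt{c_1}}\le\frac1{200}.$$

Finally, $|X|\le5\theta D\sum_t\|\xi^t\|$, so $(\mathbb EX^2)^{1/2}\le200\Lambda^2\sqrt N\le N$. Therefore

$$\mathbb E[X\mathbf 1_{\mathcal E}]\le\frac1{200}+N\sqrt{\Pr(\mathcal E^c)}\le\frac1{100}.$$

Since $X=0$ when $t_*=\infty$, this bound and (11) imply (8), which completes the proof. ∎
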